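\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{booktabs}
\usepackage{xspace}
\usepackage{xcolor}
\usepackage{mdframed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\newcommand{\LOCAL}{\textsc{Local}\xspace}
\newcommand{\CONGEST}{\textsc{Congest}\xspace}
\newcommand{\genslack}{\textsc{GenerateSlack}\xspace}
\newcommand{\slackcolor}{\textsc{SlackColor}\xspace}
\newcommand{\multitrial}{\textsc{MultiTrial}}
\newcommand{\colSpace}{\mathcal{C}}
\newcommand{\fam}{\mathcal{F}}
\DeclareMathOperator{\Exp}{\mathbb{E}}

\title{Ultrafast Coloring of High Degree Graphs\\ Without an Almost-Clique Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

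\begin{document}
\maketitle

\begin{abstract}
Halld\'orsson, Nolin and Tonoyan showed that $n$-node graphs of maximum degree $\Delta=\Omega(\log^{2+\delta}n)$, for a constant $\delta>0$, can be $(\Delta+1)$-list colored with high probability in $O(\log^* n)$ rounds of \CONGEST. We give a short, self-contained proof of this theorem, in the same model with unrestricted local computation.
Our algorithm computes no almost-clique decomposition and does not classify nodes as sparse, dense or outliers. After one random color trial, each node takes as its leader the node of least slack among itself and the neighbors that resemble it. A triangle inequality shows that the resulting clusters are good enough. The only concentration inequalities used are Chernoff-type bounds.
\end{abstract}

\section{Introduction}

In the $(\Delta+1)$-list coloring problem, each node of a graph of maximum degree $\Delta$ holds a list of $\Delta+1$ colors and must select one that no neighbor selects. How quickly the nodes can do this by exchanging messages has been a benchmark question since the work of Linial~\cite{Linial92}. It is studied in the \LOCAL model, where messages are unbounded, and in the \CONGEST model, where they have $O(\log n)$ bits.

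Harris, Schneider and Su~\cite{HSS18} gave the first sublogarithmic algorithm, and Chang, Li and Pettie~\cite{CLP20} a much faster and more intricate one. Halld\'orsson, Nolin and Tonoyan~\cite{HNT21} simplified the latter considerably and showed that $O(\log^* n)$ rounds of \CONGEST suffice once $\Delta\ge\log^{2+\Omega(1)}n$. Their work was published as part of two papers~\cite{HKNT22,HNT22} and has become the template for fast coloring algorithms.

A complete proof along those lines is still long. It begins with an \emph{almost-clique decomposition}, which splits the graph into sparse nodes and dense clusters and needs its own algorithm and analysis. It then bounds the external degrees and anti-degrees of dense nodes, elects a leader in each cluster, and removes the \emph{outliers} that differ too much from the leader. Lists call for a second slack lemma, another leader, and further outliers. The exponent $2$ in the degree bound takes an iterated construction of independent transversals. We show that none of these steps is needed.

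\paragraph{Our results}
We give a new proof of the main theorem of~\cite{HNT21}, including its extension to large color spaces.

\begin{mdframed}[backgroundcolor=black!5,leftmargin=20,rightmargin=20]
\begin{theorem}[{\cite[Theorem 1]{HNT21}}]\label{thm:main}
Let $\delta,\gamma>0$ be constants. On $n$-node graphs of maximum degree $\Delta=\Omega(\log^{2+\delta}n)$, a $(\Delta+1)$-list coloring can be computed in $O(\log^* n)$ rounds of \CONGEST with probability at least $1-n^{-\gamma}$. The lists may come from any known color space of size at most $\exp(n^{O(1)})$.
\end{theorem}
\end{mdframed}

The only outside result that the proof invokes is Hoeffding's inequality. As in~\cite{HNT21}, local computation is unrestricted. We make no attempt to keep constants small, and we do not revisit the results of~\cite{HNT21} on graphs of smaller degree.

\paragraph{Our Techniques}
The main new idea is to generate slack first and let the slack define the clusters. We order the nodes by the slack they obtain from one random color trial. Each node then follows the first node among itself and the neighbors that share most of its neighborhood. We show that around \emph{every} node $v$, the neighbors follow one common leader, with a number of exceptions that the slack of $v$ can pay for (Lemma~\ref{lem:cluster}). The same order later decides color conflicts, which makes outliers unnecessary. We also shorten the remaining ingredients, as Table~\ref{tab:compare} records. Section~\ref{sec:techintro} gives more intuition.

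\begin{table}[t]
\centering\small
\begin{tabular}{@{}p{0.14\textwidth}p{0.45\textwidth}p{0.34\textwidth}@{}}
\toprule
 & Proof in~\cite{HNT21} & This paper\\
\midrule
Clusters & Decomposition imported from~\cite{HKMT21}; external and anti-degree bounds; leaders and outliers, chosen again for lists & One local rule and a triangle inequality (Lemmas~\ref{lem:friends} and~\ref{lem:cluster})\\[2pt]
Slack & One lemma for sparsity (imported) and one for lists; Talagrand's inequality & One lemma, revealing a color at a time (Lemma~\ref{lem:slack})\\[2pt]
Put-aside set & Iterated sampling; read-$k$ inequality & One sampling step (Lemma~\ref{lem:aside})\\[2pt]
Multi-trials & Representative hash functions; three phases; run twice & Random sets; one recurrence; run once (Lemma~\ref{lem:slackcolor})\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
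\end{table}

\subsection{Related work}

The closest work is~\cite{HNT21,HKNT22,HNT22}, and we keep several of its ideas. These are the single synchronized trial with colors from the leader's palette, the put-aside set and its coloring through relays, multi-color trials by short replies to a pseudorandom query, and the hashing of large colors. The list-coloring section of~\cite{HNT21} already applies a triangle inequality to lists and picks, within a given almost-clique, the leader that gained the least slack from differences between lists. Our clustering rule carries that idea over to neighborhoods, where it replaces the decomposition itself.

Slack generation goes back to Reed~\cite{Reed98} and, in distributed computing, to Elkin, Pettie and Su~\cite{EPS15}. Multi-color trials are due to Schneider and Wattenhofer~\cite{SW10}, and were run along an acyclic orientation in~\cite{CLP20}. Friend edges come from~\cite{HSS18}, and the insight that slack pays for external neighbors appears in~\cite{HKMT21}. Our small families of random sets are obtained by the argument of Newman~\cite{Newman91}, which was brought to coloring in~\cite{HN21}.

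Later log-star algorithms in restricted models~\cite{FGHKN23,FHN23}, including the recent one of Halld\'orsson and Janfaza~\cite{HJ26}, retain both the decomposition and the outliers. We know of no earlier proof of Theorem~\ref{thm:main} without them, even in \LOCAL. Asymmetric palette sparsification~\cite{AY25,McGregor26} avoids the decomposition for sublinear algorithms, but colors the nodes sequentially. Distances based on neighborhood overlap are used in min-max correlation clustering~\cite{DMN23,HIA23,CRS25}, and our rule resembles the pivot rule of~\cite{ACN08}, with slack in place of a random order.

\section{Preliminaries}

\subsection{The Model and Basic Notation}

The nodes of a graph $G=(V,E)$ communicate in synchronous rounds, sending $O(\log n)$ bits over each edge per round. They have private randomness, unrestricted local computation and distinct $O(\log n)$-bit identifiers. They know $\Delta$, the ordered color space $\colSpace$, and a common polynomial upper bound on $|V|$, which we may take to be $n$. Until Section~\ref{sec:large} we assume that a color fits in one message.

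Let $D=\Delta+1$. Node $v$ has a list $L_v\subseteq\colSpace$ of $D$ colors and a closed neighborhood $N[v]$ of at most $D$ nodes. Its \emph{palette} $\Psi(v)$ consists of the colors of $L_v$ that no node of $N[v]$ currently holds. A node \emph{tries} a color by sending it to its neighbors, and keeps it for good if no neighbor tries the same color in that round. Kept colors are always announced.

\textbf{Conventions.} Colored nodes stay in the graph, continue to communicate, and still have palettes. Thus $N[v]$ and $L_v$ never change. Logarithms are to base $2$. We set
\[
t=\lceil(\gamma+3)\log n\rceil,\qquad r=\lceil\log^{\delta/4}n\rceil,\qquad \ell=\lceil\log^{1+\delta/3}n\rceil ,
\]
so that
\begin{equation}\label{eq:params}
rt=o(\ell)\qquad\text{and}\qquad \ell=o(\sqrt D).
\end{equation}
We assume that $n$ is large, since instances of bounded size can be solved by brute force. The analysis excludes $O(n^2)$ bad events, each of probability $O(2^{-t})$, and ``w.h.p.'' means outside these events. Their total probability is at most $n^{-\gamma}$. We use the following standard tail bound, proved in Appendix~\ref{app:conc}, with $\tau=t$ unless stated otherwise.

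\begin{lemma}\label{lem:tail}
Consider a finite random process whose $i$th step determines a variable $X_i\in[0,1]$, and let $M_i$ be the expectation of $X_i$ given the earlier steps. Let $X=\sum_iX_i$ and $M=\sum_iM_i$. For every $\tau>0$, each of the inequalities $X\le 2M+\tau$ and $X\ge M/2-\tau$ fails with probability at most $e^{-\tau}$.
\end{lemma}

Here $M$ may be random. For independent variables it is $\Exp[X]$.

\subsection{Slack, Distance, \& Friends}

\begin{definition}[Slack]
The \emph{slack} of $v$ is $|\Psi(v)|$ minus the number of uncolored nodes in $N[v]$.
\end{definition}

The slack starts at $D-|N[v]|\ge0$. It never decreases, because coloring a node of $N[v]$ removes at most one color from $\Psi(v)$.

We compare neighborhoods and lists by a single quantity.

\begin{definition}[Distance and sparsity]
The \emph{distance} of nodes $u,v$ and the \emph{sparsity} of $v$ are
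\[
\rho(u,v)=\bigl(D-|N[u]\cap N[v]|\bigr)+\bigl(D-|L_u\cap L_v|\bigr),\qquad
\zeta_v=D-|N[v]|+\frac1D\sum_{u\in N[v]}\rho(u,v).
\]
\end{definition}

Note that $\rho$ is symmetric, that $\rho(u,v)\ge|N[u]\setminus N[v]|+|L_v\setminus L_u|$, and that $\rho(v,v)=D-|N[v]|\le\zeta_v$.

\begin{observation}\label{obs:dist}
For all nodes $u,v,y$ and every $\lambda>0$:
\begin{enumerate}
\item[(a)] $\rho(u,v)\le\rho(u,y)+\rho(y,v)$;
\item[(b)] at most $D\zeta_v/\lambda$ nodes of $N[v]$ have distance more than $\lambda$ from $v$;
\item[(c)] if $|N[u]\cap N[v]|\ge D/2$, then $\rho(u,v)\le2(\zeta_u+\zeta_v)$.
\end{enumerate}
\end{observation}
\begin{proof}
Any sets $A,B,Y$ with $|Y|\le D$ satisfy $|A\cap Y|+|Y\cap B|\le D+|A\cap B|$. Applying this to neighborhoods and to lists gives (a). Part (b) is Markov's inequality. Summing (a) over $y\in N[u]\cap N[v]$ gives $(D/2)\rho(u,v)\le D\zeta_u+D\zeta_v$, which is (c).
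\end{proof}

Slack is created in the usual way. In \genslack, each node $v$ is independently \emph{active} with probability $1/10$, and if so tries a uniformly random color of $L_v$.

\begin{definition}[Level and order]
Let $s_v$ be the slack of $v$ right after \genslack. The \emph{level} of $v$ is $\sigma_v=\max(s_v,\ell)$. We order the nodes by increasing $s_v$, breaking ties by identifier. The \emph{predecessors} of $v$ are its neighbors that come before it.
\end{definition}

Levels are integers in $[\ell,D]$, are fixed once and for all, and do not decrease along the order. A node cannot easily compute its sparsity, but its level is an upper bound up to a constant.

\begin{lemma}\label{lem:slack}
Let $\kappa=2000$. After \genslack, w.h.p., every node $v$ satisfies $\zeta_v\le\kappa\sigma_v$, and at most $D/4$ nodes of $N[v]$ are colored.
\end{lemma}

Nodes can be colored quickly once their levels account for their predecessors.

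\begin{lemma}\label{lem:slackcolor}
Let $K$ be a constant positive integer. Let $U$ be a set of uncolored nodes such that each $v\in U$ has at most $K\sigma_v$ predecessors in $U$ and satisfies $|\Psi(v)|\ge|N[v]\cap U|+\sigma_v$. Then a \CONGEST procedure \slackcolor colors all of $U$ in $O(\log^*n)$ rounds, w.h.p.
\end{lemma}

Finally, adjacent nodes can roughly compare their neighborhoods.

\begin{lemma}\label{lem:friends}
In $O(1)$ rounds of \CONGEST, all adjacent nodes $u,v$ can agree on whether they are \emph{friends}, so that w.h.p.\ they are friends if $|N[u]\cap N[v]|\ge0.8D$ and are not if $|N[u]\cap N[v]|\le0.6D$.
\end{lemma}

\subsection{Technical Introduction}\label{sec:techintro}

\emph{Agreeing on a leader.}
Suppose that $\sigma_v$ is much smaller than $D$. Among the nodes that share at least $D/2$ neighbors with $v$, let $w$ be the first. Its level is at most that of $v$, so Observation~\ref{obs:dist}(c) puts it within distance $O(\sigma_v)$ of $v$. Hence almost every neighbor of $v$ is a friend of $w$. Such a neighbor has no earlier friend, because all its friends were candidates for the role of $w$. So these neighbors all choose $w$, without any coordination. If instead $\sigma_v=\Omega(D)$, then $v$ needs nothing from the clusters.

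\emph{An order in place of outliers.}
A cluster may mix very different levels, and its nodes of high level may often fail in the synchronized trial. They cannot hurt a node of lower level, which takes priority in the multi-color trials. So for each $v$ we only count the failures among its predecessors.

\emph{Revealing randomness in a convenient order.}
The analysis of slack generation reveals one color at a time. The analysis of the put-aside set reveals the sample outside a cluster before the sample inside it. In both cases Lemma~\ref{lem:tail} is then enough.

\smallskip
\textbf{Organization of the paper.} Section~\ref{sec:alg} gives the algorithm and derives Theorem~\ref{thm:main} from Lemmas~\ref{lem:slack}--\ref{lem:friends}. Section~\ref{sec:slack} proves Lemma~\ref{lem:slack}. Section~\ref{sec:congest} proves Lemmas~\ref{lem:slackcolor} and~\ref{lem:friends} and handles large colors.

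\section{The Coloring Algorithm}\label{sec:alg}

Algorithm~\ref{alg:main} treats all nodes alike. Once the clusters are formed, we call a node $u$ \emph{eligible} if it is uncolored and at least $D-\sqrt D$ nodes of $N[u]$ lie in its own cluster.

\begin{algorithm}[H]
\caption{$(\Delta+1)$-list coloring}\label{alg:main}
\begin{algorithmic}[1]
\STATE Run \genslack. Each node $v$ sends $s_v$ to its neighbors.\label{st:slack}
\STATE Compute friends. Each node announces as its \emph{leader} the first node among itself and its friends. The nodes with leader $w$ form the \emph{cluster} $C_w\subseteq N[w]$.\label{st:leader}
\STATE Sample each eligible node independently with probability $p=16\ell/D$. The \emph{put-aside set} $P$ consists of the sampled nodes that have no sampled neighbor in another cluster.\label{st:aside}
\STATE Each leader $w$ offers colors to the uncolored nodes of $C_w\setminus P$ by a uniformly random injection into $\Psi(w)$. A node tries the offered color if it is in its own palette.\label{st:sync}
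\STATE Run \slackcolor on the set $U$ of uncolored nodes outside $P$.\label{st:multi}
\STATE Each leader $w$ colors $P\cap C_w$ greedily.\label{st:finish}
\end{algorithmic}
\end{algorithm}

The clusters partition $V$. A leader may be colored, and need not belong to the cluster that it leads. The injection in step~\ref{st:sync} exists because the slack of $w$ is nonnegative. For the rest of this section, fix an outcome of steps~\ref{st:slack} and~\ref{st:leader} for which the conclusions of Lemmas~\ref{lem:slack} and~\ref{lem:friends} hold.

\paragraph{Leaders and Clusters}
The following deterministic lemma is all the structure we need.

\begin{lemma}\label{lem:cluster}
(a) If $u\in C_w$, then $\rho(u,w)\le4\kappa\sigma_u$.
(b) For every node $v$ there is a cluster $C$ with $|N[v]\cap C|\ge D-40\kappa\sigma_v$.
\end{lemma}
\begin{proof}
(a) If $w=u$, then $\rho(u,w)\le\zeta_u\le\kappa\sigma_u$. Otherwise $w$ is a friend of $u$ with $\sigma_w\le\sigma_u$, and Observation~\ref{obs:dist}(c) applies.

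(b) Let $z=\kappa\sigma_v$. We may assume that $z\le D/40$, as otherwise any cluster will do. The set
\[
Y=\{y\in V: |N[y]\cap N[v]|\ge D/2\}
\]
contains $v$, since $|N[v]|\ge D-\zeta_v\ge D-z$. Let $w$ be the first node of $Y$. Then $\sigma_w\le\sigma_v$, so Observation~\ref{obs:dist}(c) gives $\rho(v,w)\le4z\le D/10$.

Consider the nodes $u\in N[v]\cap N[w]$ with $\rho(u,v)\le D/10$. By Observation~\ref{obs:dist}(b), there are at least $D-4z-10z$ of them. We show that each has leader $w$. By the triangle inequality $\rho(u,w)\le D/5$, so $w$ is either $u$ or a friend of $u$. Moreover $u\in Y$, and every friend $y$ of $u$ is in $Y$, because
\[
|N[y]\cap N[v]|\ge|N[y]\cap N[u]|-|N[u]\setminus N[v]|\ge0.6D-0.1D .
\]
As $w$ is the first node of $Y$, it is the leader of $u$.
\end{proof}

\paragraph{Putting Nodes Aside}
A node with $s_v<\ell$ has less slack than its level promises. Its neighbors in $P$ make up the difference by staying uncolored until the end.

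\begin{lemma}\label{lem:aside}
W.h.p., every cluster has at most $33\ell$ nodes in $P$, and every node $v$ with $s_v<\ell$ has $|N[v]\cap P|\ge\ell$.
\end{lemma}
\begin{proof}
A cluster has at most $D$ nodes, so by Lemma~\ref{lem:tail} at most $2pD+t\le33\ell$ of them are sampled.

Let $s_v<\ell$. Then $\sigma_v=\ell$, and by Lemma~\ref{lem:cluster}(b) and~\eqref{eq:params} some cluster $C$ has $|N[v]\cap C|\ge D-\sqrt D/2$. Every uncolored $u\in N[v]\cap C$ with $\rho(u,v)\le\sqrt D/2$ is therefore eligible. At most $2\kappa\ell\sqrt D=o(D)$ nodes of $N[v]$ are farther than this from $v$, by Observation~\ref{obs:dist}(b), and at most $D/4$ are colored. So the set $Q$ of eligible nodes in $N[v]\cap C$ has size at least $D/2$.

First reveal the sample outside $C$, and let $Z$ be the number of edges between it and $Q$. Each eligible node has at most $\sqrt D$ neighbors outside its cluster. Applied to the nodes outside $C$, this shows that $Z$ is a sum of independent terms in $[0,\sqrt D]$. Applied to the nodes of $Q$, it shows that $\Exp[Z]\le pD\sqrt D=16\ell\sqrt D$. By Lemma~\ref{lem:tail}, w.h.p.\ $Z\le(32\ell+t)\sqrt D=o(D)$. Hence at least $D/4$ nodes of $Q$ have no sampled neighbor outside $C$.

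Now reveal the sample inside $C$. Each of these nodes joins $P$ independently with probability $p$, so w.h.p.\ at least $pD/8-t=2\ell-t\ge\ell$ of them do.
\end{proof}

\paragraph{Degree Reduction}
One synchronized trial leaves each node with few uncolored predecessors.

\begin{lemma}\label{lem:sync}
After step~\ref{st:sync}, w.h.p., every node $v$ has at most $400\kappa\sigma_v$ uncolored predecessors outside $P$.
\end{lemma}
\begin{proof}
Let $C=C_w$ be the cluster that Lemma~\ref{lem:cluster}(b) gives for $v$. As $C\subseteq N[w]$, both $N[v]\setminus C$ and $N[w]\setminus C$ have size at most $40\kappa\sigma_v$. Fix $P$ and the offers of all leaders other than $w$.

Let $u$ be a predecessor of $v$ that receives an offer from $w$. The nodes of $C$ hold no color of $\Psi(w)$ and receive distinct offers. So $u$ gets colored unless its offer is \emph{bad} for it: outside $L_u$, or held by or offered to a node of $N[u]\setminus C$. By Lemma~\ref{lem:cluster}(a) and $\sigma_u\le\sigma_v$, the number of colors of $\Psi(w)$ that are bad for $u$ is at most
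\[
|L_w\setminus L_u|+|N[u]\setminus N[w]|+|N[w]\setminus C|\le\rho(u,w)+40\kappa\sigma_v\le 44\kappa\sigma_v=:b .
\]
Let $m=|\Psi(w)|$ and $k=8b$. At most $m$ nodes receive an offer from $w$. The probability that some $k$ predecessors of $v$ all receive bad offers from $w$ is thus zero if $k>m$, and otherwise at most
\[
\binom mk\frac{b^k}{m(m-1)\cdots(m-k+1)}=\frac{b^k}{k!}\le\Bigl(\frac{eb}k\Bigr)^k\le2^{-k}\le2^{-t}.
\]
So w.h.p.\ the count in the lemma is at most $k+|N[v]\setminus C|\le400\kappa\sigma_v$.
\end{proof}

\paragraph{The Main Result}
We now combine the lemmas and implement the last step, using relays as in~\cite{HNT21}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Steps~\ref{st:slack}--\ref{st:sync} take $O(1)$ rounds. After them the uncolored nodes are those of $U$ and $P$. Since slack never decreases, Lemma~\ref{lem:aside} gives, for every $v\in U$,
\[
|\Psi(v)|-|N[v]\cap U|\ge s_v+|N[v]\cap P|\ge\sigma_v .
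\]
Together with Lemma~\ref{lem:sync}, this is the hypothesis of Lemma~\ref{lem:slackcolor} for $K=400\kappa$. So step~\ref{st:multi} colors $U$ in $O(\log^*n)$ rounds, w.h.p.

For step~\ref{st:finish}, consider a cluster $C=C_w$ with $k=|P\cap C|\ge1$. By the definition of $P$, all uncolored neighbors of a node $u\in P\cap C$ now lie in $P\cap C$. If there are $d$ of them, $u$ sends to $w$ their identifiers and $d+1$ colors of $\Psi(u)$, which exist because its slack is nonnegative. The leader then colors $P\cap C$ greedily and returns each color directly to its node.

Each $u$ has fewer than $2k$ messages to deliver. The leader splits $C$ evenly into $k$ parts, one for each $u\in P\cap C$, and tells every node of $C$ which $u$ it serves. The nodes that are adjacent to their $u$ report to it as relays. Since $u$ was eligible, $|C|\ge D-\sqrt D$ and $|C\setminus N[u]|\le\sqrt D$. As $k\le33\ell=o(\sqrt D)$, node $u$ has at least
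\[
\bigl\lfloor(D-\sqrt D)/k\bigr\rfloor-\sqrt D-1\ge2k
\]
relays of its own, all in $N[w]$. Each relay carries at most one message, so step~\ref{st:finish} takes $O(1)$ rounds.
\end{proof}

\section{Slack Generation with Lists}\label{sec:slack}

A node gains slack when a neighbor takes a color outside its list, or when two neighbors take the same color. We count both kinds of opportunity together.

\begin{proof}[Proof of Lemma~\ref{lem:slack}]
Fix $v$. By Lemma~\ref{lem:tail}, w.h.p.\ at most $D/5+t\le D/4$ nodes of $N[v]$ are active, which gives the second claim.

A \emph{witness} is a pair $(W,c)$ with $W\subseteq N[v]$, of one of two kinds: $W=\{u\}$ and $c\in L_u\setminus L_v$; or $W$ consists of two distinct non-adjacent nodes $u,u'$ and $c\in L_u\cap L_{u'}$. Its \emph{weight} is $D^{-|W|}$. Let $\mu$ be the total weight of all witnesses, and let $g=D-|N[v]|$ be the initial slack of $v$.

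\emph{The weight bounds the sparsity.}
The witnesses of the first kind weigh $\eta=\frac1D\sum_{u\in N[v]}|L_u\setminus L_v|\le\mu$. Let $a$ be the number of non-adjacent pairs in $N[v]$. Since all lists have size $D$, each such pair satisfies
\[
D\le|L_u\cap L_{u'}|+|L_u\setminus L_v|+|L_{u'}\setminus L_v| .
\]
Sum this over the pairs and divide by $D^2$. As each node is in fewer than $D$ pairs, we get $a/D\le(\mu-\eta)+\eta=\mu$. Now $\rho(u,v)=g+|N[v]\setminus N[u]|+|L_u\setminus L_v|$, so
\begin{equation}\label{eq:weight}
\zeta_v\le2g+2a/D+\eta\le2g+3\mu .
\end{equation}

\emph{Most of the weight is idle.}
Call a witness $(W,c)$ \emph{idle} if no node of $W$ is active. Let $\mu_u$ be the weight of the witnesses that contain $u$. Then $\mu_u\le D/D+D^2/D^2=2$ and $\sum_u\mu_u\le2\mu$. The sum of $\mu_u$ over the active nodes has independent terms and mean at most $\mu/5$. By Lemma~\ref{lem:tail} it is at most $2\mu/5+2t$, w.h.p. So the idle witnesses weigh at least $3\mu/5-2t$.

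\emph{Many colors give slack.}
Say that $(W,c)$ \emph{fires} if, among the at most $3D$ nodes of $N[v]\cup\bigcup_{u\in W}N[u]$, exactly those of $W$ try $c$. In that case all nodes of $W$ keep $c$, while $\Psi(v)$ loses at most $|W|-1$ colors on their account. Hence $s_v\ge g+X$, where $X$ is the number of colors for which some witness fires.

Go through the colors in order, revealing for each the set of nodes that try it. Condition on what is revealed before color $c$. The nodes remain independent. A node $u$ with $c\in L_u$ that has tried no earlier color tries $c$ with probability $1/(10D-j)$, where $j<D$ is the number of earlier colors in $L_u$. This is between $1/(10D)$ and $1/(9D)$, and no other node tries $c$. So if no node of $W$ has tried an earlier color, a witness $(W,c)$ fires with conditional probability at least
\[
(10D)^{-|W|}\Bigl(1-\frac{3D}{9D}\Bigr)\ge\frac{D^{-|W|}}{150}.
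\]
Two witnesses with the same color cannot both fire, so these probabilities add up. The nodes of an idle witness try no color at all, so the bound applies to it when its color is reached. In every outcome, therefore, the sum $M$ of conditional expectations for $X$ is at least $1/150$ of the idle weight. By Lemma~\ref{lem:tail} and a union bound, w.h.p.
\[
X\ge M/2-t\ge(3\mu/5-2t)/300-t\ge\mu/500-2t .
\]
With~\eqref{eq:weight} and $t=o(\ell)$, this gives $\zeta_v\le1500(s_v+2t)\le2000\sigma_v$.
\end{proof}

\section{CONGEST Implementation}\label{sec:congest}

\subsection{MultiTrial}

A node cannot name $\Theta(\log n)$ arbitrary colors in one message. It can, however, name a tuple of color \emph{sets} from a small fixed family, and each neighbor can answer with one bit per set.

\begin{lemma}\label{lem:family}
For all positive integers $m\le D$ and $x\le t$ there is a multiset $\fam_{m,x}$ of $n^{O(1)}$ tuples $(R_1,\dots,R_x)$ of subsets of $\colSpace$ with the following property. For all $A,B\subseteq\colSpace$ with $|A|=m$ and $|B|\le m/8$, all but at most a $3\cdot2^{-x}$ fraction of the tuples contain a set that meets $A$ and avoids $B$.
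\end{lemma}
\begin{proof}
Form a random set by including each color independently with probability $1/m$. It misses $A$ or meets $B$ with probability at most $1/e+1/8<1/2$. So a tuple of $x$ independent such sets fails for $(A,B)$ with probability at most $2^{-x}$.

The number of pairs $(A,B)$ is at most $(|\colSpace|+1)^{2m}$, which is less than $e^\tau$ for an integer $\tau=n^{O(1)}$. Draw $2^x\tau=n^{O(1)}$ independent tuples. By Lemma~\ref{lem:tail}, more than $3\tau$ of them fail for a given pair with probability at most $e^{-\tau}$. Hence some outcome works for all pairs.
\end{proof}

All nodes use the lexicographically first such families, which they find without communication. An index into a family has $O(\log n)$ bits, and neighbors know each other's levels. So Algorithm~\ref{alg:multi}, which is run by a set of uncolored \emph{participants}, takes $O(1)$ rounds.

\begin{algorithm}[H]
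\caption{\multitrial$(x)$, for a participant $v$}\label{alg:multi}
\begin{algorithmic}[1]
\STATE Pick $(R_1,\dots,R_x)$ uniformly from $\fam_{\sigma_v,x}$ and send its index to all neighbors.
\STATE Let $T_v$ consist of the smallest color of each nonempty set $R_j\cap\Psi(v)$.
\STATE From each participating predecessor $u$, receive $x$ bits saying which sets $R_j$ meet $T_u$.
\STATE If some $R_j$ meets $\Psi(v)$ and none of these sets $T_u$, choose one and keep the smallest color of $R_j\cap\Psi(v)$.
\end{algorithmic}
\end{algorithm}

The coloring stays proper: a participating predecessor $u$ can only keep a color of $T_u$, and $v$ keeps a color outside $T_u$.

\begin{lemma}\label{lem:multi}
Suppose that each participant $v$ has $|\Psi(v)|\ge\sigma_v$ and at most $\sigma_v/(8x)$ participating predecessors. Then any $k$ given participants all stay uncolored in \multitrial$(x)$ with probability at most $(3\cdot2^{-x})^k$.
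\end{lemma}
\begin{proof}
Reveal the tuples in the order of the nodes. When we reach $v$, the outcomes of all earlier nodes are determined. So is the union $B$ of the sets $T_u$ of its participating predecessors, and $|B|\le\sigma_v/8$. Let $A$ be any $\sigma_v$ colors of $\Psi(v)$. By Lemma~\ref{lem:family}, $v$ stays uncolored with conditional probability at most $3\cdot2^{-x}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:slackcolor}}

Define
\[
x_0=10,\qquad x_{i+1}=\min\bigl(\lfloor2^{x_i/2}\rfloor,\ rx_i,\ t\bigr).
\]
This sequence increases until it reaches $t$. Before that, the minimum is attained $O(\log^*t)$ times by the first term and at most $\log_rt=O(1)$ times by the second. So $x_h=t$ for some $h=O(\log^*n)$, and Algorithm~\ref{alg:slackcolor} takes $O(\log^*n)$ rounds.

\begin{algorithm}[H]
\caption{\slackcolor}\label{alg:slackcolor}
\begin{algorithmic}[1]
\STATE Each node of $U$ joins one of $320K$ groups, uniformly and independently.
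\FOR{each group in turn}
\STATE For $i=0,\dots,h$, the uncolored nodes of the group run \multitrial$(x_i)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:slackcolor}]
Only nodes of $U$ get colored, so $|\Psi(v)|\ge\sigma_v$ holds throughout for each $v\in U$. Fix a group. We show by induction that, w.h.p., each participant $v$ of \multitrial$(x_i)$ has at most $\sigma_v/(8x_i)$ participating predecessors. For $i=0$, Lemma~\ref{lem:tail} bounds their number by $\sigma_v/160+t\le\sigma_v/80$.

For the inductive step, write $x=x_i$ and $y=x_{i+1}$. Suppose that $v$ has $d\le\sigma_v/(8x)$ participating predecessors, and let $k=\lceil\sigma_v/(8y)\rceil$, so that $d/k\le y/x$. By Lemma~\ref{lem:multi}, the probability that at least $k$ of them stay uncolored is at most
\[
\binom dk(3\cdot2^{-x})^k\le\Bigl(\frac{3ey}{x\,2^{x}}\Bigr)^k\le2^{-xk/2}\le2^{-\ell/(16r)}\le2^{-t}.
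\]
The second inequality uses $x\ge10>3e$ and $y\le2^{x/2}$. The third uses $y\le rx$ and $\sigma_v\ge\ell$, and the last uses~\eqref{eq:params}. As $k-1<\sigma_v/(8y)$, this completes the induction.

Lemma~\ref{lem:multi} thus applies to the last call, \multitrial$(t)$, in which each remaining node of the group fails with probability at most $3\cdot2^{-t}$.
\end{proof}

\subsection{Finding friends}

We estimate $|N[u]\cup N[v]|$ with a standard sketch in the style of~\cite{FM85}. A related similarity test appears in~\cite{HNT22}.

\begin{proof}[Proof of Lemma~\ref{lem:friends}]
Let $k=160^2t$. Each node joins each of $k$ sets $S_1,\dots,S_k$ independently with probability $1/D$, and sends its $k$ membership bits to its neighbors. Then each node $v$ sends $|N[v]|$ and $k$ bits saying which sets meet $N[v]$. Adjacent nodes $u,v$ now both know the fraction $\phi$ of the sets that miss $N[u]\cup N[v]$. With $f(z)=(1-1/D)^z$, they become friends if
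\[
\phi\ge f\bigl(|N[u]|+|N[v]|-0.7D\bigr).
\]
We have $\Exp[\phi]=f\bigl(|N[u]|+|N[v]|-|N[u]\cap N[v]|\bigr)$. For $z\le2D$ we have $f(z)\ge1/16$, and so $f'(z)\le-1/(16D)$. In both cases of the lemma, $\Exp[\phi]$ is therefore on the correct side of the threshold by at least $1/160$. By Hoeffding's inequality (Lemma~\ref{lem:hoeffding}), the decision is wrong with probability at most $2e^{-2t}$.
\end{proof}

\subsection{Large colors}\label{sec:large}

Suppose now that colors are integers of $n^{O(1)}$ bits. Lemma~\ref{lem:family} already allows this. Elsewhere, a node that receives a color only tests it for equality with colors of its own list or with other received colors. So, as in~\cite{HNT21}, short fingerprints can be sent instead. We use those of Karp and Rabin~\cite{KR87}.

Each node $v$ announces a uniformly random prime $q_v$ among the first $n^\beta$ primes, for a large constant $\beta$. This takes $O(\log n)$ bits. Colors sent to $v$ are reduced modulo $q_v$, except that step~\ref{st:finish} of Algorithm~\ref{alg:main} uses the leader's prime in both directions. At most $n^2$ colors occur in the lists, and the difference of two of them has $n^{O(1)}$ prime factors. For large enough $\beta$, w.h.p., each $q_v$ gives all these colors distinct residues, and the execution is unchanged. This completes the proof of Theorem~\ref{thm:main}.

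\appendix

\section{Concentration Bounds}\label{app:conc}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
For $y\in[0,1]$, convexity gives $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Given the earlier steps, the expectations of $e^{X_i-2M_i}$ and $e^{M_i/2-X_i}$ are therefore at most $(1+2M_i)e^{-2M_i}\le1$ and $(1-M_i/2)e^{M_i/2}\le1$, respectively. By induction on the number of steps, $\Exp[e^{X-2M}]\le1$ and $\Exp[e^{M/2-X}]\le1$. Markov's inequality gives both claims.
\end{proof}

\begin{lemma}[Hoeffding~\cite{Hoeffding63}]\label{lem:hoeffding}
If $\phi$ is the average of $k$ independent random variables with values in $[0,1]$, then $\Pr\bigl[|\phi-\Exp[\phi]|\ge\varepsilon\bigr]\le2e^{-2\varepsilon^2k}$ for every $\varepsilon>0$.
\end{lemma}

\end{document}
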